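# How many clusters can be found? A resolution law and a coding theorem for random clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many overlapping clusters can be resolved from $n$ unlabeled objects. The clusters are equally likely and are drawn at random from a known finite family with a transitive symmetry. The noise is otherwise arbitrary. We show that one self-consistent equation gives, within a factor of order $\ln n$, the largest number of clusters that any method can tell apart from random decoys. The equation counts the modes of the family above a temperature equal to the number of clusters divided by $n$. For random words over $q$ letters, observed through a symmetric memoryless channel of full rank, we obtain the exact exponential growth rate of this number. Below this rate, almost all clusters can be identified without knowing how many there are. Above it, no method does asymptotically better than chance. At rates below both this threshold and $\frac12\ln q$, one penalized likelihood, maximized over separated sets of words, returns exactly the right clusters with high probability.

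## 1 Introduction

A population can contain more kinds of objects than a single measurement can distinguish. No individual can then be classified reliably, yet a large sample may still reveal which kinds are present. Each added kind makes the others rarer and also helps to mask them, so every sample size should have a limit.

Still and Bialek (2004) made this limit the goal of cluster analysis. They sought the largest number of clusters that a finite sample can resolve, whether or not it is the true number. Working with the Information Bottleneck (Tishby, Pereira and Bialek, 1999), they subtracted the leading sampling bias from the relevant information. For $N_c$ clusters, $K_v$ bins and $N$ observations, this gives a penalty proportional to $K_vN_c/N$ and a lowest useful temperature proportional to $N_c/N$. Their calculation is perturbative, and it leaves open what the best possible method can achieve.

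Rigorous results address parts of this question. Shamir, Sabato and Tishby (2010) bounded the sampling errors of the bottleneck functional. Vandermeulen and Scott (2015) determined how many observations per object make every mixture identifiable. Kwon and Mbakop (2021) estimated the number of components under linear independence, and Gassiat and Naulet (2026) treated separated Gaussian mixtures. On the line, a Gaussian mixture with subgaussian mixing law is indistinguishable from one with $O(\ln n)$ components (see Polyanskiy and Wu, 2020). Carpentier and Verzelen (2026) studied the limits of low-degree methods when there are more clusters than dimensions.

The closest work is that of Romanov, Bendory and Ordentlich (2022). For Gaussian clusters with random centers on a sphere, they showed that learning without labels is as easy as learning with labels below Shannon's capacity, and substantially harder above it. We know of no earlier result that gives the exact cost of finding random clusters at all rates above capacity.

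In this article we first prove a resolution law for every symmetric family and every sample size (Theorem 1). We then solve it for symmetric memoryless channels of full rank (Theorem 2). The resulting threshold also governs the identification of the clusters, and it covers the range in which individual objects cannot be classified. Finally, we obtain a one-step criterion of the kind that Still and Bialek wanted (Corollary 3).

Several ingredients come from elsewhere. Telling members of a pool from decoys is a standard problem in genomic privacy (Sankararaman, Obozinski, Jordan and Halperin, 2009; Dwork, Smith, Steinke, Ullman and Vadhan, 2015). Our detector is a clipped version of the linear multiuser receiver (see Tse and Hanly, 1999), and our count of modes is the effective dimension of kernel regression (Zhang, 2005). The converse bounds information by quantization, in the manner of Yang and Barron (1999). One branch of our exponent has the form of the soft-covering exponent (Hayashi, 2006; Bastani Parizi, Telatar and Merhav, 2017).

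## 2 Random clusters and their spectrum

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

**The model.** Let $\Theta$ be a finite set of possible cluster *shapes*. An object of shape $\theta$ produces a record $y$ with law $P_\theta$, on an arbitrary measurable space. We assume throughout that the family is *symmetric*: a group acts transitively on $\Theta$ and measurably on records, with $P_{g\theta}(gB)=P_\theta(B)$. For example, $\Theta$ may consist of all rearrangements of one histogram on $K_v$ bins, with a record being $N_v$ independent draws from that histogram.

A source is a list $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ of independent uniform shapes. Each of $n\ge2$ objects independently receives a uniform label $c\in\{1,\dots,K\}$ and produces a record from $P_{\theta_c}$. We observe only the records $Y=(y_1,\dots,y_n)$.

**Resolving the clusters.** A *rule* uses $Y$ to select a set $\hat S\subseteq\Theta$. Let $\theta_0$ be a decoy, uniform and independent of everything else. The *advantage* of the rule is

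$$\Pr(\theta_1\in\hat S)-\Pr(\theta_0\in\hat S).\tag{1}$$

An advantage near one means that real clusters are accepted and decoys rejected. An advantage near zero means that the rule does no better than guessing.

**The spectrum.** Write $\mathbb E_\theta$ for the uniform average over $\Theta$. Put $f=\mathbb E_\theta P_\theta$ and $\phi_\theta=dP_\theta/df$, so that $\mathbb E_\theta\phi_\theta=1$. Inner products and norms refer to $L^2(f)$.

For a trial number of clusters $k\in(0,n]$, define

$$T=\frac kn,\qquad \psi_\theta=\min(\phi_\theta,k),\qquad a_\theta=\phi_\theta-\psi_\theta,\qquad \epsilon=\int a_\theta\,df.\tag{2}$$

By symmetry, $\epsilon$ does not depend on $\theta$. Let $\lambda_j$ be the eigenvalues of the operator $\Sigma g=\mathbb E_\theta\langle g,\psi_\theta\rangle\psi_\theta$, and set

$$d=\sum_j\frac{\lambda_j}{\lambda_j+T},\qquad D(k)=n\epsilon+d.\tag{3}$$

The term $n\epsilon$ accounts for records that single out their own shape against $k$ competitors. The term $d$ is a soft count of the modes above temperature $T$. When no clipping occurs, the $\lambda_j$ are the squared canonical correlations between shape and record.

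We need two elementary bounds. Since $d\le\operatorname{tr}\Sigma/T$,

$$D(k)\le n\,\mathbb E_\theta\int\min(\phi_\theta,\phi_\theta^2/k)\,df\le n.\tag{4}$$

By Cauchy–Schwarz and $\mathbb E_\theta a_\theta\le1$,

$$\mathbb E_\theta\langle g,a_\theta\rangle^2\le\epsilon\,\mathbb E_\theta\int g^2a_\theta\,df\le\epsilon\|g\|^2.\tag{5}$$

## 3 The temperature set by a finite sample

The function $D$ is continuous, and $n(1-k)\le D(k)\le n$. Hence the equation

$$\boxed{\;k=n\epsilon+\sum_j\frac{\lambda_j}{\lambda_j+k/n}\;}\tag{6}$$

has a root $k^*\in(0,n]$. Here $\epsilon$ and the $\lambda_j$ depend on $k$ through (2).

**Theorem 1.** *For every symmetric family, every $n\ge2$ and every $k\in(0,n]$, the following hold.*

*(a) If $D(k)\ge k$, then for each $K$ some rule has advantage at least $1-CK/k$.*

*(b) If $D(k)\le k$, then every rule has advantage at most $C\sqrt{(k\ln n)/K}$.*

*(c) If $D(k)\le k$ and $K\ge2$, then the clusters can be given new weights, depending on $\boldsymbol\theta$, one of which is zero. This changes the law of $Y$ given $\boldsymbol\theta$ by at most $C\sqrt{(k\ln n)/K}$ in expected total variation.*

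Thus, for any root $k^*$, the clusters are resolved when $K\ll k^*$. When $K\gg k^*\ln n$ they are not, and the data cannot even exclude a source with fewer clusters and unequal weights. The constants do not depend on the family or its size.

The temperature $k^*/n$ has the form proposed by Still and Bialek, with objects counted in place of observations. Equation (6) supplies the number of clusters that enters it.

### 3.1 Below the limit

We construct, for each candidate $z$, a function of the record that responds to $z$ and only weakly to a typical other shape.

**Lemma 1.** *If $D(k)\ge k$, there are functions $h_z$ such that $\kappa(z,\theta)=\int h_z\,dP_\theta$ satisfies, for all $z$ and $\theta$,*

$$\begin{gathered}\kappa(z,z)=1,\qquad|\kappa(z,\theta)|\le2,\qquad\mathbb E_\theta\kappa(z,\theta)^2\le C/k,\\ |h_z|\le Cn/k,\qquad\|h_z\|^2\le Cn/k^2,\qquad\int h_z^2\,dP_\theta\le Cn/k.\end{gathered}\tag{7}$$

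*Proof.* Suppose first that $\epsilon\ge T/10$. Let $A_z=\{\phi_z>k\}$ and $p=P_z(A_z)=kf(A_z)+\epsilon$. Take $h_z=\mathbf 1_{A_z}/p$.

Since $\phi_\theta\le k+a_\theta$, we have $P_\theta(A_z)\le p$ for every $\theta$. Thus $0\le\kappa\le1$, and

$$\mathbb E_\theta\kappa^2\le\mathbb E_\theta\kappa=f(A_z)/p\le1/k.$$

The three quantities in the second line of (7) are at most $1/p$, $1/(kp)$ and $1/p$. These suffice because $p\ge T/10$.

Suppose now that $\epsilon<T/10$, so that $d\ge0.9k$. Put

$$g_z=d^{-1}(\Sigma+T)^{-1}\psi_z,\qquad\tilde\kappa(z,\theta)=\langle g_z,\psi_\theta\rangle.$$

The kernel $\tilde\kappa$ is positive semidefinite. Its diagonal is constant by symmetry and has average one by (3). Hence $\tilde\kappa(z,z)=1$ and $|\tilde\kappa|\le1$. Moreover,

$$\mathbb E_\theta\tilde\kappa(z,\theta)^2+T\|g_z\|^2=\langle g_z,(\Sigma+T)g_z\rangle=1/d.$$

The identity $Tg_z=\psi_z/d-\mathbb E_\theta[\tilde\kappa(z,\theta)\psi_\theta]$ gives $|g_z|\le3/T$.

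It remains to restore the clipped part. We have $|\langle g_z,a_\theta\rangle|\le3\epsilon/T\le0.3$, and (5) gives $\mathbb E_\theta\langle g_z,a_\theta\rangle^2\le1/(10d)$. Finally,

$$\int g_z^2\,dP_\theta\le k\|g_z\|^2+9\epsilon/T^2\le C/T.$$

Dividing $g_z$ by $\langle g_z,\phi_z\rangle\in[0.7,1.3]$ gives the required $h_z$. ∎

*Proof of Theorem 1(a).* We may assume $K\le k$. Define the score

$$F(z)=\frac1n\sum_{x=1}^nh_z(y_x)-\int h_z\,df.\tag{8}$$

Given $\boldsymbol\theta$, the variable $KF(z)$ has mean $\sum_c[\kappa(z,\theta_c)-\mathbb E_\theta\kappa(z,\theta)]$ and variance at most $(K/n)\sum_c\int h_z^2\,dP_{\theta_c}$. Independence of the shapes and (7) give

$$\mathbb E[KF(\theta_1)-1]^2+\mathbb E[KF(\theta_0)]^2\le C\left(\frac Kk+\frac{K^2}{k^2}\right).$$

Accept $z$ when $KF(z)\ge1/2$, and apply Chebyshev's inequality. ∎

### 3.2 Above the limit

Assume $D(k)\le k$. Call the eigenvectors of $\Sigma$ with $\lambda_j>T$ *leading*, and let $r$ be their number. Definition (3) implies

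$$\epsilon\le T,\qquad r\le2k,\qquad\sum_{\lambda_j\le T}\lambda_j\le2kT.\tag{9}$$

Also $k\ge2/3$, since $n(1-k)\le k$. We may assume $K\ge32k\ln n$, because otherwise (b) and (c) are trivial.

Let $\mathcal Y_0=\{y:\mathbb E_\theta\psi_\theta(y)\ge1/2\}$. Split $P_\theta$ into an *ordinary* part, with density $\psi_\theta\mathbf 1_{\mathcal Y_0}$, and an *exceptional* remainder. By symmetry, the mass $\epsilon'$ of the remainder does not depend on $\theta$. Outside $\mathcal Y_0$ we have $\mathbb E_\theta\psi_\theta\le\mathbb E_\theta a_\theta$, so $\epsilon'\le2\epsilon\le2T$. We can therefore decide which objects are exceptional by coin tosses independent of all shapes and labels.

Put $\Psi=K^{-1}\sum_c\psi_{\theta_c}$. For $y\in\mathcal Y_0$, this is an average of independent variables in $[0,k]$ with mean at least $1/2$. Chernoff's bound gives

$$\Pr(\Psi(y)<1/4)\le e^{-K/(16k)}.\tag{10}$$

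*Proof of Theorem 1(b).* Let $Y'$ be the data with each exceptional record replaced by a blank. Given $\boldsymbol\theta$, its entries are independent, with density $\Psi$ on $\mathcal Y_0$ and mass $\epsilon'$ at the blank. We first bound the information in $Y'$.

Let $Q$ list the coefficients of $\Psi$ along the leading eigenvectors, rounded to multiples of $n^{-1/2}$. Since $\|\Psi\|^2\le k\le n$, its entropy satisfies $H(Q)\le2k\ln(2n+1)$.

Let $G=\mathbb E[\Psi\mid Q]$. It predicts $\Psi$ at least as well as the rounded leading part plus the mean of the remaining part. By (9),

$$\mathbb E\|\Psi-G\|^2\le\frac r{4n}+\frac{2kT}K\le T.$$

Conditional independence, and the bound of relative entropy by $\chi^2$ divergence, give

$$I(\boldsymbol\theta;Y')\le H(Q)+n\,\mathbb E\int_{\mathcal Y_0}\frac{(\Psi-G)^2}G\,df.$$

The region $G\ge1/8$ contributes at most $8T$ to the expected integral. Where $G(y)<1/8$, the integrand has conditional mean at most $k$ given $Q$, because $\Psi\le k$. On that event, Markov's inequality gives $\Pr(\Psi(y)<1/4\mid Q)\ge1/2$. By (10), the event therefore has probability at most $2e^{-K/(16k)}\le2/n$. Altogether,

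$$I(\boldsymbol\theta;Y')\le2k\ln(2n+1)+10k.\tag{11}$$

Now let $Z$ specify the exceptional objects and their labels, and let $J$ be the set of those labels. Then $\mathbb E|J|\le2k$. The variable $Z$ is independent of $\boldsymbol\theta$, both unconditionally and given $Y'$. Hence $I(\boldsymbol\theta;Y'\mid Z)=I(\boldsymbol\theta;Y')$.

Fix a value of $Z$. The full data can be generated from $Y'$ and $\boldsymbol\theta_J$, and the shapes remain independent. Under this conditioning,

$$\sum_{c\notin J}I(\theta_c;Y)\le I(\boldsymbol\theta_{J^c};Y',\boldsymbol\theta_J)\le I(\boldsymbol\theta;Y').$$

By Pinsker's inequality, a rule accepts $\theta_c$ more often than the decoy by at most $\sqrt{I(\theta_c;Y)/2}$. For $c\in J$ we use the trivial bound one. Averaging over $c$ and $Z$, the advantage is at most

$$\frac{2k}K+\sqrt{\frac{I(\boldsymbol\theta;Y')}{2K}}.$$

Now apply (11). ∎

*Proof of Theorem 1(c).* Let $b_c$ be the component of $\psi_{\theta_c}$ orthogonal to the leading eigenvectors. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto

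$$\Big\{w:\ \sum_ew_e=0,\quad\sum_ew_e(\psi_{\theta_e}-b_e)=0\Big\}.$$

This subspace has codimension at most $r+1\le K/4$, so at least $K/2$ indices satisfy $\Pi_{cc}\ge1/2$. Also, $\sum_c\|\sum_e\Pi_{ce}b_e\|^2\le\sum_e\|b_e\|^2$. One of those indices therefore satisfies

$$\Big\|\sum_e\Pi_{ce}b_e\Big\|^2\le\frac2K\sum_e\|b_e\|^2.$$

Set $w_e=\Pi_{ce}/\Pi_{cc}$. Then $w_c=1$ and $\sum_ew_e^2=1/\Pi_{cc}\le2$, so all $|w_e|\le1$. The numbers $(1-w_e)/K$ are probability weights, and the weight of $c$ is zero.

The ordinary density changes by $-\Delta$, where $\Delta=K^{-1}\sum_ew_e\psi_{\theta_e}=K^{-1}\sum_ew_eb_e$. Thus $|\Delta|\le\Psi$, and (9) gives $\mathbb E\|\Delta\|^2\le16kT/K^2$.

With the shapes fixed, replacing each exceptional record by its label can only make the two sources easier to distinguish. For one such record, (10) bounds the expected $\chi^2$ divergence by

$$\frac{2\epsilon'}K+\mathbb E\int_{\mathcal Y_0}\frac{\Delta^2}\Psi\,df\le\frac{4T}K+\frac{64kT}{K^2}+e^{-K/(16k)}\le\frac{Ck}{nK}.$$

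Relative entropy adds over the $n$ records, so Pinsker's and Jensen's inequalities finish the proof. ∎

## 4 Clusters with many features

We now let the shapes be all words of length $L$ over $q\ge2$ letters. Each letter $u$ passes independently through a fixed channel with output law $W_u$. We assume that the family $(W_u)$ is symmetric and has *full rank*, meaning that the $W_u$ are linearly independent. The output may be discrete or continuous.

This includes Gaussian clusters centered at random vertices of a cube. It also includes histogram clustering at fixed resolution $N_v/K_v$. To see this, arrange $K_v=2L$ bins in pairs, and give pair $i$ the probabilities $(1\pm\rho u_i)/K_v$, where $u_i=\pm1$ and $0<\rho\le1$. If each object is observed a Poisson number of times with mean $N_v$, the pairs of counts are independent channel outputs.

Let $f_1=\mathbb E_uW_u$ and $\varphi_u=dW_u/df_1\le q$. Let $\mu_1,\dots,\mu_q>0$ be the eigenvalues of the matrix $q^{-1}\int\varphi_u\varphi_{u'}\,df_1$. Define

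$$\Lambda(\alpha)=\ln\mathbb E_u\int\varphi_u^\alpha\,df_1,\qquad\Gamma(s)=\ln\sum_j\mu_j^s,\tag{12}$$

$$\boxed{\;R^*(\nu)=\min\left\{\min_{1\le\alpha\le2}\frac{\nu+\Lambda(\alpha)}\alpha,\ \ \min_{0\le s\le1}\frac{s\nu+\Gamma(s)}{1+s}\right\}.\;}\tag{13}$$

This function is continuous, satisfies $R^*(\nu)\le\min(\nu,\ln q)$, and tends to $\ln q$ as $\nu\to\infty$. Write $S=\{\theta_1,\dots,\theta_K\}$.

**Theorem 2.** *Fix a symmetric channel of full rank and $\nu>0$. Let $n=\lceil e^{\nu L}\rceil$ and $L\to\infty$.*

*(a) If $0<R<R^*(\nu)$, there is a rule, not depending on $K$, for which $|\hat S\triangle S|/K\to0$ in probability, uniformly over $K\le e^{RL}$. If also $2R<\ln q$, then $\hat S=S$ and $|\hat S|=K$ with probability tending to one.*

*(b) If $R>R^*(\nu)$ and $K\ge e^{RL}$, the largest advantage of any rule tends to zero, as does the distance in Theorem 1(c).*

In case (b), if $K=o(q^L)$, any reported list of $O(K)$ words contains a vanishing expected fraction of the true clusters.

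As an example, take binary words whose letters are flipped with probability $1/4$. Inverting (13) gives the required sample size, up to factors $e^{o(L)}$. Here $H_2$ is the binary entropy in bits, and the boundaries are rounded.

| $L^{-1}\log_2K$ | Objects needed |
|---|---|
| below $0.189$ | $K$ |
| $0.189$ to $0.426$ | $\max_{1\le\alpha\le2}K^\alpha e^{-L\Lambda(\alpha)}$ |
| $0.426$ to $0.722$ | $K^2(4/5)^L$ |
| $H_2(t)$, with $1/5<t<1/2$ | $K\,4^{tL}$ |

The first boundary is Shannon's capacity. Beyond it, almost every object is misclassified even when the clusters are known. The clusters themselves can be found in all four ranges.

### 4.1 Solving the self-consistent equation

Let $\lambda_j^\infty$ denote the eigenvalues obtained without clipping. They are the products of $L$ factors $\mu_j$, and their sum is $e^{L\Lambda(2)}$. The law proportional to $\mu_j^s$ has entropy $H_s=\Gamma(s)-s\Gamma'(s)$.

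**Lemma 2.** *Let $k=\min(n,e^{RL})$. If $R>R^*(\nu)$, then $D(k)\le k$ for large $L$. If $0<R<R^*(\nu)$ and $R\notin\{\Lambda'(1),\Lambda'(2),H_1\}$, then $D(k)>k$ for large $L$.*

*Proof of the upper bound.* The case $k=n$ follows from (4). Otherwise, (4) gives $D(k)\le nk^{1-\alpha}e^{L\Lambda(\alpha)}$ for $1\le\alpha\le2$. This handles the first minimum in (13).

For the second, suppose that $(1+s)R>s\nu+\Gamma(s)$. Then $M=T^{-s}e^{L\Gamma(s)}$ is at most $k/3$ for large $L$. The number $m$ of eigenvalues $\lambda_j^\infty>T$ is at most $M$, and the other eigenvalues sum to at most $TM$.

The operator on $L^2(\Theta)$ with kernel $\langle\phi_\theta,\phi_{\theta'}\rangle$ has these same eigenvalues. Let $p(\theta,\theta')$ be the kernel of its spectral projection above $T$. By symmetry, its diagonal equals $m$, so $|p|\le m$. The functions $\xi_\theta=\mathbb E_{\theta'}p(\theta,\theta')\phi_{\theta'}$ span at most $m$ dimensions and satisfy

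$$|\xi_\theta|\le m\le k/2,\qquad\mathbb E_\theta\|\phi_\theta-\xi_\theta\|^2\le TM.$$

It follows pointwise that $|\psi_\theta-\xi_\theta|\le|\phi_\theta-\xi_\theta|$ and $a_\theta\le(\phi_\theta-\xi_\theta)^2/(2k)$. The first inequality gives $d\le m+M$, and the second gives $n\epsilon\le M/2$. Hence $D(k)\le3M\le k$.

*Proof of the lower bound.* Here $k=e^{RL}$. Suppose that $D(k)\le k$ for arbitrarily large $L$, so that (9) holds. At least one of the following three cases applies.

**If $R<\Lambda'(2)$,** use $\epsilon\ge\frac12P_\theta(\phi_\theta\ge2k)$. Under $P_\theta$, the variable $\ln\phi_\theta$ is a sum of $L$ independent terms with cumulant generating function $t\mapsto\Lambda(1+t)$.

For $R<\Lambda'(1)$ the probability tends to one, so $n\epsilon/k\to\infty$. Otherwise $R=\Lambda'(\alpha)$ for some $\alpha\in(1,2)$, and Cramér's theorem gives

$$n\epsilon/k\ge\exp\{L[\nu+\Lambda(\alpha)-\alpha R]-o(L)\}\to\infty.$$

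Either conclusion contradicts $\epsilon\le T$.

**If $\Lambda'(2)<R<H_1$,** weight the pairs $(\theta,y)$ by $\phi_\theta^2\,df$. Under the resulting product law, $L^{-1}\ln\phi_\theta\to\Lambda'(2)<R$ in probability. Thus $\mathbb E_\theta\|a_\theta\|^2=o(e^{L\Lambda(2)})$. Also $2kT=o(e^{L\Lambda(2)})$, by (13) with $\alpha=2$.

By (9), a subspace of dimension at most $2k$ then captures all but a vanishing fraction of $\mathbb E_\theta\|\phi_\theta\|^2$. But the normalized eigenvalues $\lambda_j^\infty$ form a product law of entropy $LH_1$. Since $R<H_1$, any $2k$ of them carry vanishing mass. This is a contradiction.

**If $R>H_1$,** choose $s\in(0,1)$ with $R<H_s<R^*(\nu)$. This is possible because $H_0=\ln q$. The inequality $(1+s)H_s<s\nu+\Gamma(s)$ gives $\Gamma'(s)>H_s-\nu$.

Typical sequences of the law proportional to $\mu_j^s$ supply $e^{LH_s+o(L)}\gg k$ eigenvalues of size $e^{L\Gamma'(s)+o(L)}\gg T$. On the other hand, (5) and (9) give $\mathbb E_\theta\langle g,\phi_\theta\rangle^2\le4T\|g\|^2$ whenever $g$ is orthogonal to the leading eigenvectors. So at most $2k$ of the $\lambda_j^\infty$ exceed $4T$, again a contradiction. ∎

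Theorem 2(b) follows by applying Lemma 2 at a rate between $R^*(\nu)$ and $R$, and then Theorem 1(b,c).

### 4.2 Finding and counting the clusters

Rejecting a typical decoy does not yet identify a cluster, because nearby words may also score well. To prove Theorem 2(a), we spend a small fraction of the positions on sharpening the detector.

**Sharper detectors.** By full rank, there are linear combinations $g_u$ of the $\varphi_{u'}$ with $\int g_u\,dW_{u'}=\mathbf 1\{u=u'\}$. They are bounded by some $B\ge1$.

Choose $\nu_0<\nu$ and $R_0\in(R,R^*(\nu_0))$, avoiding the three excluded values in Lemma 2. Choose $\gamma>0$ with

$$(1-\gamma)R_0>R,\qquad\nu_0+2\gamma\ln B<\nu.$$

Set $\ell=\lceil\gamma L\rceil$ and $k=e^{R_0(L-\ell)}$. Then $K/k$ is exponentially small, uniformly over $K\le e^{RL}$.

Lemmas 1 and 2 supply detectors $h$ for words of length $L-\ell$, at sample size $n_0=\lceil e^{\nu_0(L-\ell)}\rceil$. For a set $A$ of $\ell$ positions, put

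$$h_z^A(y)=h_{z_{A^c}}(y_{A^c})\prod_{j\in A}g_{z_j}(y_j).$$

Its mean under $P_\theta$ is $\kappa(z_{A^c},\theta_{A^c})\mathbf 1\{z_A=\theta_A\}$. Since $n_0B^{2\ell}\le n$ for large $L$, it satisfies (7) with the present $n$ and $k$.

Let $h_z^i$ be the average of $h_z^A$ over all $A$ containing position $i$. By convexity, it also satisfies (7). Its response $\kappa^i$ has two further properties, for any fixed $\delta\in(0,1)$:

$$\begin{aligned}\kappa^i(z,\theta)&=0&&\text{if $z$ and $\theta$ differ at position }i,\\|\kappa^i(z,\theta)|&\le2(1-\delta)^{\ell-1}&&\text{if they differ in at least }\delta L\text{ positions}.\end{aligned}\tag{14}$$

The second holds because $A$ must avoid every disagreement.

Call two words *near* if their Hamming distance is less than $\delta L$. Choose $\beta>0$ with $R+2\beta<\ln q$, and also with $2R+\beta<\ln q$ when $2R<\ln q$. Take $\delta$ small enough that Hamming balls of radius $2\delta L$ contain at most $e^{\beta L}$ words.

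**Uniform control of the scores.** Let $F_i$ be the score (8) built from $h^i$. We claim that for some $\eta>0$ and all large $L$, outside an event of probability $CLq^Le^{-L^2}$, all $i$ and $z$ satisfy

$$\Big|KF_i(z)-\sum_{c:\ \theta_c\text{ near }z}\kappa^i(z,\theta_c)\Big|\le e^{-2\eta L},\qquad|KF_i(z)|\le L^3.\tag{15}$$

By Bernstein's inequality, a sum of independent terms bounded by $b$, with total variance at most $v$, is within $C(L\sqrt v+L^2b)$ of its mean except with probability $2e^{-L^2}$. We apply this four times for each $i$ and $z$.

1. By (7), $\sum_c\int(h_z^i)^2\,dP_{\theta_c}\le CL^2n/k$.
2. Given such shapes, $KF_i(z)$ is within $CL^2\sqrt{K/k}$ of $\sum_c[\kappa^i(z,\theta_c)-\mathbb E_\theta\kappa^i(z,\theta)]$.
3. The sum of $\kappa^i(z,\theta_c)$ over words not near $z$ is exponentially close to its mean. Indeed, its terms obey (14) and its variance is at most $CK/k$.
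4. At most $CL^2$ of the $\theta_c$ are near $z$.

The sum over near words has mean at most $2Ke^{\beta L}/q^L$ in absolute value, which is also exponentially small. A union bound proves (15).

**The rule.** Put $F_{\min}(z)=\min_iF_i(z)$ and select

$$\hat S=\Big\{z:\ F_{\min}(z)\ge e^{-\eta L}\max_{z'}F_{\min}(z')\Big\}.$$

This does not use $K$.

Call cluster $c$ *isolated* if every other $\theta_{c'}$ is at distance at least $2\delta L$ from $\theta_c$. Each cluster fails to be isolated with probability at most $Ke^{\beta L}/q^L$.

Suppose that (15) holds and some cluster is isolated. Every isolated cluster has $KF_{\min}(\theta_c)=1+o(1)$, so $K\max F_{\min}\in[1/2,L^3]$. Consequently:

- Every isolated cluster is accepted.
- Every word near no cluster is rejected.
- A word $z\ne\theta_c$ near an isolated $\theta_c$ is rejected. It is near no other cluster, and (14) gives $KF_i(z)\le e^{-2\eta L}$ at any position where the two words differ.

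All errors therefore lie near clusters that are not isolated. The expected number of words in those neighborhoods is at most $K^2e^{2\beta L}/q^L=o(K)$.

If $2R<\ln q$, all clusters are isolated except with probability $K^2e^{\beta L}/q^L\to0$. Then $\hat S=S$ and $|\hat S|=K$. This proves Theorem 2(a). ∎

## 5 A one-step criterion

The detectors serve as a proof device, and a single objective function does as well. Let $\mathcal S$ consist of the nonempty sets of at most $e^{RL}$ words with pairwise distances at least $2\delta L$. For $S'\in\mathcal S$, define

$$\mathcal L(S')=\sum_{x=1}^n\ln\Big[\frac1{|S'|}\sum_{z\in S'}\phi_z(y_x)\Big]-\ln\binom{q^L}{|S'|}.\tag{16}$$

**Corollary 3.** *In the setting of Theorem 2, let $0<R<\min\{R^*(\nu),\frac12\ln q\}$, and fix a sufficiently small $\delta>0$. With probability tending to one, uniformly over $K\le e^{RL}$, maximizing (16) over $\mathcal S$ returns exactly the $K$ true clusters.*

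*Proof.* Put $w(S')=\binom{q^L}{|S'|}^{-1}$, and let $p_{S'}$ be the density of the data under $S'$. The maximizer $\tilde S$ maximizes $w(S')p_{S'}(Y)$. Let $\hat S$ be the rule of Section 4.2.

With probability tending to one, $S$ belongs to $\mathcal S$, has $K$ elements and equals $\hat S$. The probability that this happens and yet $\tilde S\ne S$ is at most

$$\int_{\hat S\in\mathcal S,\ \hat S\ne\tilde S}w(\hat S)\,p_{\hat S}\le\int_{\hat S\ne\tilde S}w(\tilde S)\,p_{\tilde S}\le\sum_{S'\in\mathcal S}w(S')\Pr(\hat S\ne S'\mid S').$$

For every $K'\le e^{RL}$, a random list of $K'$ words has no repetitions with probability at least $1/2$. Hence $w(S')$ is at most twice the probability of drawing $S'$ in a list of length $|S'|$. On $\mathcal S$, the rule errs only when (15) fails. The last sum is therefore at most $Ce^{RL}Lq^Le^{-L^2}\to0$. ∎

In the histogram example, the penalty in (16) is of order $K_vN_c$, the same dependence on bins and clusters that Still and Bialek found. Here it is subtracted from the log-likelihood of the mixture, so no object has to be assigned to a cluster.

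## 6 Summary

For equally likely random clusters from a known symmetric family, a finite sample sets a temperature $T=k/n$. Equation (6) then gives the number of resolvable clusters within a logarithmic factor, and the limit binds every method. For symmetric memoryless channels of full rank, Eq. (13) gives the exact exponent. At this scale, telling real clusters from decoys and identifying almost all of them require the same amount of data.

The guarantees concern random sources, and we make no claim of computational efficiency. The converse rules out resolving the clusters, but it does not rule out estimating their number from collective fluctuations. Families without symmetry and unknown noise models remain open.
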